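\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\area}{area}

\title{An Averaging Attack on the Minimum Kochen--Specker Problem:\\
At Least Eleven Bases in $\R^3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kochen--Specker (KS) theorem is proved by exhibiting a KS vector system:
a finite set of directions from which one cannot select a member of every
orthogonal basis without selecting two orthogonal directions. Exhaustive
searches have shown that such a system in three dimensions needs at least 24
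vectors (Li, Bright, and Ganesh; Kirchweger, Peitl, and Szeider), and more
recently at least 25. These two bounds guarantee only eight and nine bases,
respectively.

We prove that every KS system in $\R^3$ contains at least eleven bases,
however many vectors it has. The proof colors the system from a random
direction and uses no computer search. It follows that a KS system in $\R^3$
has at least 28 vectors if each basis meets at most one other, and at least 33
if its bases are pairwise disjoint. Using the known bound of 25 vectors, we
also show that every KS system in $\R^3$ has at least 45 orthogonal pairs. We
do not raise the unconditional bound of 25 vectors, and our results are for
real vectors only.
\end{abstract}

\section{Introduction}

Kochen and Specker~\cite{KS} showed that the squared spin components of a
spin-1 particle cannot have values that are fixed in advance and independent
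of the measurement context. Their proof uses 117 directions in $\R^3$. The
minimum KS problem asks how small such a configuration can be. The smallest
known one, due to Conway and Kochen~\cite{PeresBook}, has 31 vectors. Li,
Bright, and Ganesh~\cite{LBG} proved that at least 24 vectors are needed, and
this bound has since been raised to 25~\cite{LG,BWX}.

\subsection{Two Measures of the Size of a KS System}

One can measure a KS system by its number of vectors or by its number of
orthogonal bases. The second counts the complete measurements used in the
contradiction. Peres's system in $\R^3$ has 16 bases~\cite{Peres}, and Cabello
found a system in $\C^3$ with 14~\cite{Cabello}.

A vector that lies in no basis can be discarded, so a system with $t$ bases
has at most $3t$ vectors that matter. The theorem of~\cite{LBG} therefore
excludes every system with at most seven bases, and the bound of 25 excludes
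eight. To exclude ten bases by the same deduction, one would need a lower
bound of 31 vectors, which is the optimality of the Conway--Kochen system.
We exclude ten bases in $\R^3$ directly; see Table~\ref{tbl:bounds}.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Source & Vectors & Bases & Orthogonal pairs\\
\midrule
Conway, Kochen~\cite{PeresBook} & 31 & 17 & 71\\
Peres~\cite{Peres} & 33 & 16 & 72\\
\midrule
Li, Bright, Ganesh~\cite{LBG}; Kirchweger et al.~\cite{KPS}
  & $\ge24$ & $\ge8$ & $\ge36$\\
Li, Ganesh~\cite{LG}; Bu, Wu, Xu~\cite{BWX} & $\ge25$ & $\ge9$ & $\ge39$\\
This paper & unchanged & $\ge11$ & $\ge45$\\
\bottomrule
\end{tabular}
\caption{Examples and lower bounds for KS systems in $\R^3$. The earlier
bounds on bases and pairs follow from the bounds on vectors by the count at
the start of the proof of Corollary~\ref{cor:pairs}.}
\label{tbl:bounds}
\end{table}

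\subsection{Coloring from a Random Direction}

Given a direction $u$, we settle each conflict between two orthogonal vectors
in favor of the one closer to $u$. This produces a valid coloring unless all
three vectors of some basis lose a conflict. In a KS system, the sets of
directions on which the individual bases fail must therefore cover the sphere.
We bound their areas in terms of the angles at which the conflicts occur. This
excludes nine bases, and it misses ten by about one percent. Two further
facts close the gap. A fourth-moment inequality prevents all the angles from
being extremal, and on a region of definite area a basis can use its second
closest vector when its closest vector loses.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{A Lower Bound of Eleven Bases:} Every KS system in $\R^3$ has at
least eleven bases (Theorem~\ref{thm:main}). The proof does not depend on any
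of the earlier searches.

\item \textbf{More than 25 Vectors when Bases Overlap Little:} A KS system in
$\R^3$ has at least $33-\omega$ vectors, where $\omega$ is the number of
repetitions that occur when its bases are written out
(Corollary~\ref{cor:vectors}). This exceeds 25 when $\omega\le7$.

\item \textbf{A Lower Bound of 45 Orthogonal Pairs:} This holds for every KS
system in $\R^3$ (Corollary~\ref{cor:pairs}). It is the only result here that
uses the computer-assisted bound of 25 vectors.
\end{itemize}

Thus we improve the known lower bounds in the direction of bases and pairs.
Whether a KS system with exactly 25 vectors exists remains open, and we prove
nothing about $\C^3$.

\section{Background}

We identify collinear vectors and work in the real projective plane $\PP$,
that is, the unit sphere with antipodal points identified. Its area is $2\pi$.
Angles in formulas are in radians, although we name some of them in degrees.

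\subsection{KS Systems}

\begin{definition}[\textbf{Vector System}]
A \textbf{vector system} $\K$ is a finite subset of $\PP$, represented by unit
vectors. A \textbf{basis} of $\K$ is a set of three mutually orthogonal vectors
of $\K$.
\end{definition}

\begin{definition}[\textbf{KS System}]
A \textbf{010-coloring} gives each vector the color 0 or 1, so that every basis
contains a 1 and no two orthogonal vectors both have color 1. A \textbf{KS
system} is a vector system with no 010-coloring.
\end{definition}

This is the ``original'' definition of~\cite{LBG}: an orthogonal pair need not
belong to a basis. We write $t$ for the number of bases and $d(v)$ for the
number of bases containing $v$. A vector is \emph{private} if $d(v)=1$ and
\emph{shared} if $d(v)\ge2$. Two distinct vectors lie in at most one common
basis.

\begin{lemma}\label{lem:two}
Let $B$ and $B'$ be bases.
\begin{enumerate}
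\item If $v\in B\setminus B'$ and $w\in B'\setminus B$ are orthogonal, then $B$
and $B'$ are disjoint.
\item If $B$ and $B'$ are disjoint, at most one pair in $B\times B'$ is
orthogonal.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $x\in B\cap B'$, then $w$ is orthogonal to the two vectors $v,x$ of $B$.
Hence $w\in B$, a contradiction.

(2) The matrix of inner products is orthogonal and has no entry $\pm1$, so no
row or column has two zeros. Suppose that two zeros lie in different rows and
columns. The inner product of those two rows is the product of their entries
in the remaining column. It vanishes, so one of the rows has two zeros, a
contradiction.
\end{proof}

\subsection{Two Facts about the Sphere}

By the Gauss--Bonnet formula, a convex spherical polygon has area $2\pi$ minus
the sum of the angles between the inner normals of consecutive sides.

We also use the fourth-moment case of Sidelnikov's inequality~\cite{Sid}. For
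unit vectors $v_1,\dots,v_N\in\R^3$, not necessarily distinct,
\begin{equation}\label{eq:sid}
\sum_{i,j=1}^N(v_i\cdot v_j)^4\ge\frac{N^2}{5}.
\end{equation}
Indeed, $x^4=\frac15+\frac47P_2(x)+\frac8{35}P_4(x)$ in terms of Legendre
polynomials, and $\sum_{i,j}P_k(v_i\cdot v_j)\ge0$ by the addition theorem for
spherical harmonics.

\section{Previous Work}

Arends, Ouaknine, and Wampler~\cite{AOW} proved a lower bound of 18 vectors,
which Uijlen and Westerbaan~\cite{UW} raised to 22. Li, Bright, and
Ganesh~\cite{LBG} reached 24 over both $\R$ and $\C$, and Kirchweger, Peitl,
and Szeider~\cite{KPS} independently reached 24 over $\R$. The current bound of
25 is due to Li and Ganesh~\cite{LG} over $\R$ and to Bu, Wu, and
Xu~\cite{BWX} over $\C$. All these proofs use exhaustive enumeration. Systems
with few, nearly disjoint bases are among the difficult cases for that method.
In the certified search of~\cite{LG}, the single case of eight disjoint bases
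was divided into 38{,}380 subproblems.

The closest earlier argument to ours is that of Williams and
Constantin~\cite{WC}. They rotate a large colorable subset of the sphere at
random, using a lemma they credit to Damian, and obtain a lower bound of ten
\emph{vectors}. The underlying idea of giving color 1 to an open cap of radius
$45^\circ$ is older; see Appleby~\cite{Appleby}. A random such cap misses a
given basis with probability $3/\sqrt2-2<1/8$, which is another way to see
that nine bases are needed in $\R^3$. We know of no earlier bound above nine.

We replace the cap by a rule that compares each vector only with certain
vectors orthogonal to it in the given system. Selecting local maxima to obtain
an independent set is a standard device, used for example in the probabilistic
proof of the Caro--Wei bound~\cite{AS}.

\section{Coloring a System from a Direction}

\begin{definition}[\textbf{Links and Rivals}]
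Two bases $B,B'$ are \textbf{linked} if they are disjoint and contain
orthogonal vectors $v\in B$ and $w\in B'$. In this case $w$ is a \textbf{rival}
of $(B,v)$, and $v$ is a rival of $(B',w)$.
\end{definition}

We count a rival once for each link that produces it. By
Lemma~\ref{lem:two}(2), the three vectors of a basis have at most $t-1$ rivals
in total.

\begin{definition}[\textbf{Failure Set}]
The \textbf{weight} of $v$ at $u\in\PP$ is $|u\cdot v|$. A vector $v\in B$
\textbf{wins in} $B$ if its weight exceeds that of every rival of $(B,v)$. The
\textbf{failure set} $F_B$ consists of all $u$ at which no vector wins in $B$.
\end{definition}

\begin{lemma}\label{lem:cover}
The failure sets of a KS system cover $\PP$.
\end{lemma}

\begin{proof}
Suppose that $u$ lies in no failure set. For every basis $B$, choose a vector
$v_B$ that wins in $B$. List the distinct chosen vectors, starting with the
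shared ones in order of nonincreasing weight and ending with the private ones.
Go through the list, and give a vector color 1 unless it is orthogonal to a
vector that already has color 1. Give all other vectors color 0. No two
orthogonal vectors have color 1.

Let $B$ be a basis for which $v=v_B$ has color 0. Some earlier vector
$w=v_{B'}$ has color 1 and is orthogonal to $v$. We claim that $w\in B$.
Suppose not.

If $v$ is private, then $v\notin B'$. By Lemma~\ref{lem:two}(1), the pair
$v,w$ links $B$ and $B'$. Since both vectors win, each has greater weight than
the other, which is impossible.

If $v$ is shared, then so is $w$, and the weight of $w$ is at least that of
$v$. One of the bases containing $w$ avoids $v$. By Lemma~\ref{lem:two}(1), $w$
is a rival of $(B,v)$, so $v$ does not win in $B$. This is again a
contradiction.

Thus every basis contains a 1, and we have a 010-coloring.
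\end{proof}

\section{The Area of the Failure Sets}\label{sec:area}

Let $B=\{v,v',v''\}$. The projective line $v^\perp$ is a circle of length
$\pi$. The points $v'$ and $v''$ divide it into two arcs of length $\pi/2$,
which we call the \emph{arcs of} $(B,v)$. Every basis thus has six arcs, and
we treat arcs of different bases as different objects. Each rival of $(B,v)$
is an interior point of one of the two arcs, and we call it a \emph{mark} on
that arc.

An arc $A$ with $j$ marks is divided into consecutive \emph{gaps}
$g_0,\dots,g_j\ge0$ with sum $\pi/2$. Define
\[
\lambda(g)=\arccos\frac{1+\cos g}{2},\qquad
L(A)=\sum_{i=0}^j\lambda(g_i)-\frac\pi3 .
\]
Since $\lambda(0)=0$, repeated marks do not affect $L(A)$. Since
$\lambda(\pi/2)=\pi/3$, an arc with no marks has $L(A)=0$.

Let $V_B$ be the set of $u$ at which some vector of greatest weight in $B$
does not win in $B$. Then $F_B\subseteq V_B$. Put
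$G_B=\frac12\area(V_B\setminus F_B)$.

\begin{lemma}\label{lem:area}
Every KS system satisfies
\begin{equation}\label{eq:area}
\sum_B\Bigl(\;\sum_{A\text{ an arc of }B}L(A)-G_B\Bigr)\ge\pi .
\end{equation}
\end{lemma}

\begin{proof}
Fix $v\in B$ and work in the hemisphere $u\cdot v>0$. Consider the set on which
the weight of $v$ is at least that of $v'$, of $v''$, and of every rival of
$(B,v)$. It is the convex polygon defined by $u\cdot(v-w)\ge0$, where $w$ runs
over these vectors and their negatives.

The bounding great circles are tangent to the cap of radius $45^\circ$ about
$v$, so each distinct $w$ contributes a side. The inner normals are
$(v-w)/\sqrt2$. Two consecutive vectors $w$ separated by a gap $g$ give normals
with inner product $(1+\cos g)/2$, and each gap occurs twice. If $A,A'$ are the
arcs of $(B,v)$, the polygon therefore has area
\[
2\pi-2\sum_{g\text{ a gap of }A\text{ or }A'}\lambda(g)
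=\frac{2\pi}3-2L(A)-2L(A').
\]
The region where $v$ has greatest weight in $B$ has area $2\pi/3$. Ties have
area zero, so summing over $v\in B$ gives $\area(V_B)=2\sum_AL(A)$. The left
side of~\eqref{eq:area} is thus $\frac12\sum_B\area(F_B)$, and
Lemma~\ref{lem:cover} applies.
\end{proof}

For $0\le g\le\pi/2$ and $y=g/2$, differentiation gives
\begin{equation}\label{eq:der}
\lambda'(g)=\frac{\cos y}{\sqrt{1+\cos^2y}},\qquad
-\lambda''(g)=\frac{\sin y}{4\sqrt2\,(1-\frac12\sin^2y)^{3/2}}
\ge\frac{g}{8\sqrt2}\ge0.088\,g .
\end{equation}
Here we used $\sin y\ge y(1-y^2/6)\ge y(1-\frac12\sin^2y)$ on $[0,\pi/4]$.
In particular $\lambda$ is concave, so equal gaps maximize $L(A)$, and
$\lambda(g)\le g/\sqrt2$. Hence
\begin{equation}\label{eq:L}
L(A)\le
\begin{cases}
2\lambda(45^\circ)-\pi/3<0.0489&\text{if }j=1,\\
3\lambda(30^\circ)-\pi/3<0.0572&\text{if }j=2,\\
\pi/(2\sqrt2)-\pi/3<0.0636&\text{for every }j.
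\end{cases}
\end{equation}
It follows that, for every $j\ge0$,
\begin{equation}\label{eq:Llin}
L(A)\le0.0489\,j\qquad\text{and}\qquad L(A)\le0.0407+0.0083\,j .
\end{equation}

\begin{lemma}\label{lem:ten}
A KS system has at least ten bases.
\end{lemma}

\begin{proof}
If $t\le9$, there are at most 54 arcs and 72 marks. By~\eqref{eq:Llin}, the
left side of~\eqref{eq:area} is at most $54(0.0407)+72(0.0083)<2.8$.
\end{proof}

For $t=10$ the same estimate gives $3.189$, which is slightly more than $\pi$.
The next two sections supply the required improvement.

\section{A Moment Bound on the Marks}

For a mark at distance $\alpha$ from an end of its arc, define its \emph{cost}
\[
r(\alpha)=\sin^22\alpha-\tfrac18\sin^42\alpha .
\]
The cost is nonnegative, is increasing on $[0,\pi/4]$, and does not depend on
which end is used.

\begin{lemma}\label{lem:cost}
In any vector system with $t$ bases, the total cost of all marks is at most
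$3t^2/5$.
\end{lemma}

\begin{proof}
Put $S(B,B')=\sum_{x\in B,\,y\in B'}(x\cdot y)^4$. We always have
$S(B,B')\le\sum_{x,y}(x\cdot y)^2=3$. Suppose that $v\in B$ and $w\in B'$ link
the two bases, and let $z=v\times w$. For suitable angles $\alpha,\beta$,
\begin{align*}
B&=\{v,\ w\cos\alpha+z\sin\alpha,\ -w\sin\alpha+z\cos\alpha\},\\
B'&=\{w,\ v\cos\beta+z\sin\beta,\ -v\sin\beta+z\cos\beta\}.
\end{align*}
The two marks of this link have costs $r(\alpha)$ and $r(\beta)$. Write
$s=\sin^22\alpha$ and $s'=\sin^22\beta$. Since
$\cos^4\alpha+\sin^4\alpha=1-s/2$,
\begin{align*}
S(B,B')&=(1-s/2)+(1-s'/2)+(1-s/2)(1-s'/2)\\
&=3-s-s'+ss'/4\ \le\ 3-r(\alpha)-r(\beta).
\end{align*}
Let $R$ be the total cost. Summing over ordered pairs of bases gives
$\sum S(B,B')\le3t^2-2R$. On the other hand,~\eqref{eq:sid} applied to the $3t$
vectors of the bases gives $\sum S(B,B')\ge9t^2/5$. Hence $R\le3t^2/5$.
\end{proof}

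We combine area and cost in the \emph{score} of an arc,
\[
M(A)=L(A)-\frac1{200}\,(\text{total cost of the marks on }A).
\]
Set $\alpha_0=27^\circ$ and $\beta_0=45^\circ$.

\begin{lemma}\label{lem:score}
Let $A$ be an arc with $j$ marks.
\begin{enumerate}
\item If $j=1$ and the mark is at distance $\beta$ from an end, then
\[M(A)\le0.04449-0.054(\beta-\beta_0)^2.\]
\item If $j=2$ and the outer gaps are $g_0=\alpha$ and $g_2=\alpha'$, then
\[M(A)\le0.05069-0.012(\alpha-\alpha_0)^2-0.012(\alpha'-\alpha_0)^2.\]
\item If $j\ge3$, then $M(A)\le0.05069+0.0048(j-2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function values used below are listed in Table~\ref{tbl:values}. With
$c=\cos4\alpha$ we have
\[
r'(\alpha)=\tfrac74\sin4\alpha+\tfrac18\sin8\alpha,\qquad
r''(\alpha)=2c^2+7c-1\ge\max\{7c-1,\ 5c-\tfrac32,\ -6\}.
\]

(1) The score is $\lambda(\beta)+\lambda(\pi/2-\beta)-\pi/3-r(\beta)/200$. It is
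symmetric about $\beta_0$, where its value is less than $0.04449$.
By~\eqref{eq:der}, its second derivative is at most
$-0.088\pi/2+0.03<-0.108$. Taylor's theorem gives the bound.

(2) Bound $\lambda$ at the middle gap by its tangent line at
$36^\circ=\pi/2-2\alpha_0$. This gives
\[
M(A)\le\lambda(36^\circ)-\frac\pi3+f(\alpha)+f(\alpha'),\qquad
f(x)=\lambda(x)-\frac{r(x)}{200}-\lambda'(36^\circ)(x-\alpha_0).
\]
We have $\cos4x\ge1-8x/\pi$ on $[0,\pi/8]$ and $\cos4x\ge\pi/2-4x$ for
$x\ge\pi/8$. Using~\eqref{eq:der} and the three lower bounds for $r''$ in turn,
\[
-f''(x)\ge0.088x+\frac1{200}
\begin{cases}
6-56x/\pi&\text{if }0\le x\le\pi/8,\\
5\pi/2-3/2-20x&\text{if }\pi/8\le x\le0.62,\\
-6&\text{if }0.62\le x\le\pi/2.
\end{cases}
\]
Each of these linear bounds exceeds $0.0243$ at both ends of its interval.
Also $|f'(\alpha_0)|<0.00003$. With $\theta=x-\alpha_0$, it follows that
\[
f(x)\le f(\alpha_0)+0.00003|\theta|-0.01215\,\theta^2
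\le f(\alpha_0)+0.0000015-0.012\,\theta^2 .
\]
Finally, $\lambda(36^\circ)-\pi/3+2f(\alpha_0)<0.050684$, which proves the bound.

(3) Since $j\ge3$, the second mark from one of the two ends is at distance
$g\le45^\circ$ from that end. Let $x\le g$ be the distance of the first mark.
Deleting the first mark lowers the score by
\[
\lambda(x)+\lambda(g-x)-\lambda(g)-\frac{r(x)}{200}
\le\lambda(x)+\lambda(45^\circ-x)-\lambda(45^\circ)-\frac{r(x)}{200},
\]
where the inequality follows from concavity. If $x\le12^\circ$, this is at most
\[\lambda(12^\circ)+\lambda(33^\circ)-\lambda(45^\circ)<0.0044.\]
If $12^\circ\le x\le45^\circ$, it is at most
\[2\lambda(22.5^\circ)-\lambda(45^\circ)-r(12^\circ)/200<0.0048.\]
Repeat until two marks remain, and apply (2).
\end{proof}

\section{Using the Second Closest Vector}

The extremal arcs in Lemma~\ref{lem:score} have outer gaps near $45^\circ$ when
$j=1$ and near $27^\circ$ when $j=2$. We now show that, if both kinds occur in
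one basis, this difference contributes to the term $G_B$ in~\eqref{eq:area}.

\begin{lemma}\label{lem:second}
Suppose that every mark of a basis $B$ is more than $7^\circ$ from both ends of
its arc. Let $v,v'\in B$ be distinct. Let $A$ be an arc of $(B,v)$ with a mark
at distance $\alpha<47^\circ$ from $v'$. Let $A'$ be an arc of $(B,v')$ with
exactly one mark, at distance $\beta\in(35^\circ,55^\circ)$ from $v$. Then there
is an open set $T\subseteq V_B\setminus F_B$, possibly empty, such that
\begin{equation}\label{eq:gain}
\tfrac12\area(T)+0.012(\alpha-\alpha_0)^2+0.018(\beta-\beta_0)^2>0.0003 .
\end{equation}
Moreover, at every $u\in T$ the three weights in $B$ are distinct, with $v$
first and $v'$ second, and the projection of $u$ to $v^\perp$ lies in the
interior of $A$.
\end{lemma}

\begin{proof}
Use $B$ as the coordinate basis, with $v$ and $v'$ along the first and second
axes. Choose the signs of these axes so that the two marks are
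$(0,\cos\alpha,\sin\alpha)$ and $(\cos\beta,0,\sin\beta)$. Put
\[p=\tan(\alpha/2),\qquad q=\tan(\beta/2),\qquad h=0.015.\]
Let $T$ consist of the directions
\[
u=(1+\xi,\ 1-\xi,\ \eta),\qquad 0<\xi<h,\qquad
p+\frac\xi p<\eta<q-\frac\xi q .
\]
We have $0<\eta<\tan27.5^\circ<0.53$, which gives the last assertion of the
lemma.

\smallskip
\noindent\textbf{Containment.}
The lower bound on $\eta$ is equivalent to
$(1-\xi)\cos\alpha+\eta\sin\alpha>1+\xi$. Hence $v$ does not win, and
$u\in V_B$. The upper bound on $\eta$ is equivalent to
$(1+\xi)\cos\beta+\eta\sin\beta<1-\xi$. Hence $v'$ has greater weight than its
rival on $A'$.

Any other rival of $(B,v')$ has the form $(\cos\gamma,0,-\sin\gamma)$ with
$7^\circ<\gamma<90^\circ$. We need
\[-(1-\xi)<(1+\xi)\cos\gamma-\eta\sin\gamma<1-\xi.\]
The left inequality holds because $\eta<0.53$. The right one is equivalent to
$\xi<k^2+k\eta$, where $k=\tan(\gamma/2)>0.06$. Since
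$\eta>p+\xi/p\ge2\sqrt\xi$ and $\sqrt\xi<0.123$, we have
$k^2+k\eta>0.0036+0.12\sqrt\xi>\xi$. Thus $v'$ wins in $B$, and $u\notin F_B$.

\smallskip
\noindent\textbf{Area.}
The spherical area element is $2(2+2\xi^2+\eta^2)^{-3/2}\,d\xi\,d\eta$, and
its density exceeds $0.584$ on $T$. Integrating the length of the interval for
$\eta$ gives
\[
\tfrac12\area(T)\ge0.00438
\Bigl[\Bigl(q-\frac h{2q}\Bigr)-\Bigl(p+\frac h{2p}\Bigr)\Bigr].
\]
This remains valid if the interval is empty for some or all $\xi$.

Write $\theta=|\alpha-\alpha_0|$ and $\phi=|\beta-\beta_0|$. We claim that
\[
p+\frac h{2p}\le0.2714+0.56\,\theta,\qquad
q-\frac h{2q}\ge0.3961-0.63\,\phi .
\]
For $\alpha\le\alpha_0$, the first bound follows from convexity in $p$ by
checking $p=0.06$ and $p=\tan13.5^\circ$. For $\alpha\ge\alpha_0$, the term
$h/(2p)$ decreases, while the convex function $\tan(\alpha/2)$ lies below its
chord on $[27^\circ,47^\circ]$. That chord has slope less than $0.56$. The
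second bound holds at $\beta_0$. Its left side is increasing in $\beta$, with
derivative $\frac12(1+q^2)(1+h/(2q^2))<0.63$ on $[35^\circ,45^\circ]$. This
proves the claim.

Completing squares, the left side of~\eqref{eq:gain} is at least
\begin{multline*}
0.00438(0.1247-0.56\,\theta-0.63\,\phi)+0.012\,\theta^2+0.018\,\phi^2\\
\ge0.000546-0.000126-0.000106>0.0003.
\end{multline*}
This proves the lemma.
\end{proof}

\section{Results}

\subsection{The Number of Bases}

\begin{theorem}\label{thm:main}
Every KS system in $\R^3$ contains at least eleven bases.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ten}, it suffices to exclude $t=10$. In that case the total
cost is at most 60 by Lemma~\ref{lem:cost}. By~\eqref{eq:area}, some basis $B$
satisfies
\[
\sum_AM(A)-G_B\ge\frac{\pi-60/200}{10}>0.284159 ,
\]
where the sum is over the six arcs of $B$. For an arc with $j$ marks, define
\[\delta(A)=0.03829+0.0062\,j-M(A).\]
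Lemma~\ref{lem:score}, together with $M(A)=0$ for $j=0$, gives
\begin{equation}\label{eq:slack}
\delta(A)\ge
\begin{cases}
0.054(\beta-\beta_0)^2&\text{if }j=1,\\
0.012(\alpha-\alpha_0)^2+0.012(\alpha'-\alpha_0)^2&\text{if }j=2,\\
0.0014&\text{otherwise.}
\end{cases}
\end{equation}
Let $J\le9$ be the number of marks of $B$. Since
$6(0.03829)+9(0.0062)=0.28554$, we obtain
\begin{equation}\label{eq:budget}
G_B+\sum_A\delta(A)+0.0062(9-J)<0.00139 .
\end{equation}
All the terms on the left are nonnegative. Hence $J=9$ and every arc has one or
two marks. There are therefore three \emph{single} arcs, with one mark each,
and three \emph{double} arcs, with two marks each. By~\eqref{eq:slack}
and~\eqref{eq:budget}, both gaps of a single arc lie in $(35^\circ,55^\circ)$,
and both outer gaps of a double arc lie in $(7^\circ,47^\circ)$.

Consider the six pairs $(A,v')$ in which $A$ is a double arc and $v'\in B$ is
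one of its ends. Call such a pair \emph{good} if $(B,v')$ has a single arc. At
most one vector of $B$ has two double arcs. If $v'$ is such a vector, only the
third double arc can end at $v'$. Thus at least five pairs are good.

For each good pair $(A,v')$, choose a single arc $A'$ of $(B,v')$. Apply
Lemma~\ref{lem:second}, taking $\alpha$ to be the outer gap of $A$ at $v'$. The
resulting sets $T$ are disjoint, since a point of $T$ determines both $A$ and
$v'$ by the last assertion of that lemma. Each outer gap of a double arc is
used at most once. Each single arc is used at most three times, once for each
double arc, and $3(0.018)=0.054$. Summing~\eqref{eq:gain} and
using~\eqref{eq:slack}, we find
\[
G_B+\sum_A\delta(A)>5(0.0003)=0.0015 .
\]
This contradicts~\eqref{eq:budget}.
\end{proof}

\subsection{The Numbers of Vectors and Orthogonal Pairs}

\begin{corollary}\label{cor:vectors}
Let $\K$ be a KS system in $\R^3$, and let
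$\omega=\sum_{v\text{ shared}}(d(v)-1)$. Then $|\K|\ge33-\omega$. In
particular, $|\K|\ge33$ if the bases are pairwise disjoint. If each basis meets
at most one other basis, then $|\K|\ge28$.
\end{corollary}

\begin{proof}
The bases cover exactly $3t-\omega$ vectors, and $t\ge11$. Under the last
hypothesis $\omega\le t/2$, so $|\K|\ge5t/2>27$.
\end{proof}

For the last result we use two known facts. Every KS system in $\R^3$ has at
least 25 vectors~\cite[Theorem~2]{LG},~\cite[Theorem~1]{BWX}. In a KS system
that is minimal under inclusion, every vector lies in a basis and is orthogonal
to at least three others~\cite{AOW}.

\begin{corollary}\label{cor:pairs}
Every KS system in $\R^3$ contains at least 45 orthogonal pairs.
\end{corollary}

\begin{proof}
Pass to a minimal KS subsystem, with $n\ge25$ vectors of which $n_1$ are
private. Call an orthogonal pair \emph{free} if it lies in no basis. Let $m$ be
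the number of free pairs and $m(v)$ the number that contain $v$. The total
number of orthogonal pairs is $3t+m$. Every private vector lies in a free pair,
and $3t\ge n_1+2(n-n_1)$. Hence
\[
2m\ge n_1\ge2n-3t,\qquad\text{so}\qquad 3t+m\ge n+\tfrac32t .
\]
This settles the case $t\ge13$. By Theorem~\ref{thm:main}, it remains to
exclude $3t+m\le44$ when $t$ is 11 or 12.

The two arcs of $(B,v)$ carry at most $2(d(v)-1)+m(v)$ distinct marks. Repeated
marks do not affect $L$, so~\eqref{eq:Llin} applies with $j$ counting distinct
marks.

If $t=11$, then $m\le11$ and $n_1\ge17$. The arcs of private vectors carry at
most 22 distinct marks. There are $2(33-n_1)\le32$ other arcs.
By~\eqref{eq:L} and~\eqref{eq:Llin},
\[\sum_AL(A)\le22(0.0489)+32(0.0636)=3.111<\pi .\]

If $t=12$, then $m\le8$ and $14\le n_1\le16$. Summing over shared vectors,
\[
\sum d(v)=36-n_1\le22,\qquad \sum(d(v)-2)=36-2n+n_1\le2 .
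\]
Thus $d(v)\le4$ and
$\sum2d(v)(d(v)-1)=2\sum d(v)+2\sum d(v)(d(v)-2)\le60$. Use the first bound
in~\eqref{eq:Llin} for arcs of private vectors and the second for arcs of shared
vectors. Each end of a free pair contributes at most $0.0489$, since
$4(0.0083)<0.0489$. Therefore
\[\sum_AL(A)\le16(0.0489)+44(0.0407)+60(0.0083)<3.08<\pi .\]
Both cases contradict Lemma~\ref{lem:area}.
\end{proof}

\section{Verification of Results}

Theorem~\ref{thm:main} and Corollary~\ref{cor:vectors} require no enumeration or
proof certificate. Their numerical steps follow by arithmetic from the values
of elementary functions in Table~\ref{tbl:values}, together with
$r(45^\circ)=7/8$. Corollary~\ref{cor:pairs} depends in addition on the cited
bound of 25 vectors.

\begin{table}[ht]
\centering
\begin{tabular}{lr@{\qquad}lr@{\qquad}lr}
\toprule
$\lambda(12^\circ)$ & 0.1479605 & $\lambda'(27^\circ)$ & 0.6971328
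 & $\tan3.5^\circ$ & 0.0611626\\
$\lambda(22.5^\circ)$ & 0.2767820 & $\lambda'(36^\circ)$ & 0.6891518
 & $\tan13.5^\circ$ & 0.2400788\\
$\lambda(27^\circ)$ & 0.3316596 & $r(12^\circ)$ & 0.1620136
 & $\tan17.5^\circ$ & 0.3152988\\
$\lambda(30^\circ)$ & 0.3681001 & $r(27^\circ)$ & 0.6009608
 & $\tan22.5^\circ$ & 0.4142136\\
$\lambda(33^\circ)$ & 0.4044085 & $r'(27^\circ)$ & 1.5908757
 & $\tan23.5^\circ$ & 0.4348124\\
$\lambda(36^\circ)$ & 0.4405705 & $\pi/3$ & 1.0471976
 & $\tan27.5^\circ$ & 0.5205671\\
$\lambda(45^\circ)$ & 0.5480284 & $\pi/(2\sqrt2)$ & 1.1107207 & & \\
\bottomrule
\end{tabular}
\caption{The constants used in the proofs, each with error less than $10^{-7}$.}
\label{tbl:values}
\end{table}

\section{Conclusion}

Every vector system in $\R^3$ with at most ten bases is 010-colorable. This
covers systems with as many as 30 vectors in their bases, including the case of
eight disjoint bases that was costly to certify by search. The least number of
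bases in a KS system in $\R^3$ now lies between 11 and 16.

The least number of vectors still lies between 25 and 31. A future search in
$\R^3$ can discard every candidate graph with at most ten triangles before
testing colorability or embeddability. Our area formula is specific to the real
sphere, and extending the bound to $\C^3$ would require a further idea.

\end{document}
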